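\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Pioneer Royalties in Diffusion on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identical, forward-looking consumers on an undirected network decide when to try a product of unknown quality. A trial reveals the quality, and the news, good or bad, spreads truthfully by one link per period. We study a budget-balanced rule that relies on a record of who told whom. A consumer who buys at date $t$ after hearing good news pays the fraction $1-\delta^t$ of the product's value to the pioneer whose trial started her referral chain, where $\delta$ is the discount factor. On every finite network, whatever consumers know about it, and in every equilibrium, the expected surplus lost to delay and experimentation is at most nine times the loss of a planner who sees the network and picks the pioneers. A monopolist obtains the same guarantee for lost profit, up to an arbitrarily small amount per consumer. Direct referrals cannot match this. Take any posted schedule of prices and nonnegative, monotone rewards for direct referrals, with prices at which informed consumers are willing to buy at once. On some network it has a Nash equilibrium whose loss ratio is at least of order $(1-\delta)^{-1/3}$, up to a logarithmic factor.

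\medskip
\noindent\textbf{Keywords}: Network Games, Social Learning, Strategic Delay, Referral Incentives, Dynamic Pricing, Price of Anarchy.

\noindent\textbf{JEL Codes}: D85, D83, C73, L12
\end{abstract}

\section{Introduction}

This paper asks whether referral payments can control informational free-riding when the designer knows nothing about the social network and adoption unfolds over many periods. Someone has to try a new product before anyone can hear about it, and each consumer would like that person to be someone else. Leduc, Jackson and Johari (2017) show that rewarding early adopters for their friends' purchases can move experimentation toward well-connected consumers. Their model has two periods, so news travels one link. It is solved in a mean-field approximation, for a seller who knows the degree distribution.

With a longer horizon, one trial can inform a whole region of the network, and a consumer who has heard nothing can always wait a little longer. Surplus is then lost in two ways: people wait for news, and people buy without it. The right balance depends on the whole network. A large clique needs one trial, whereas a long line needs trials at regular intervals. Equilibria are numerous and depend on what consumers know about one another. We give a rule that performs well in all of them.

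In our model identical consumers live on a finite undirected network and discount at the factor $\delta$. A \emph{pioneer} buys without knowing the quality and learns it. The news, good or bad, then spreads truthfully by one link per period, and there is no other source of information. Referral records link each later buyer to the pioneer whose news reached her first. Under the \emph{pioneer royalty}, a consumer who buys on good news at date $t$ pays that pioneer the fraction $1-\delta^t$ of the product's value. The rule is anonymous and needs no outside funds. It does not depend on the network, the number of consumers, the prior, or the harm done by a bad product.

We measure loss from the surplus that would obtain if quality were known at the start. Our main result is that the expected loss under the royalty is at most nine times that of a planner who sees the network and dictates who experiments and when. This holds for every network, every structure of consumers' information about it, and every equilibrium. On connected networks it follows that the loss per consumer vanishes uniformly as the population grows and communication becomes fast. Without payments, free-riding can dissipate the entire value of social learning even on a complete network. A monopolist can keep almost all of the surplus by scaling the rule down.

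The royalty differs from a standard referral program in that it pays for the whole chain. Our second result concerns posted policies that pay only for direct referrals. Prices and rewards may vary over time and rewards may be nonlinear. We require that rewards be nonnegative and monotone, and that prices alone make informed consumers willing to buy at once. Every such policy has a network, and a Nash equilibrium on it, with a loss ratio at least of order $(1-\delta)^{-1/3}/\log\frac1{1-\delta}$. When consumers do not know their positions, launch-only experimentation and preset personalized prices fail by a factor of order $(1-\delta)^{-1/2}$.

The paper belongs to the literature on strategic delay in social learning (Chamley and Gale, 1994; Frick and Ishii, 2024) and on experimentation as a local public good (Bramoull\'e and Kranton, 2007). The closest dynamic model is that of Board and Meyer-ter-Vehn (2024), who characterize equilibrium experimentation on tree-like and large random networks and study how welfare varies with density. Our learning technology is simpler, but we allow every network and design transfers. Referral design is studied by Lobel, Sadler and Varshney (2017), Carroni, Pin and Righi (2020) and Neoh et al.\ (2026), and payments along chains by Kleinberg and Raghavan (2005) and Emek et al.\ (2011). Those papers concern buying, forwarding or recruiting, rather than who should experiment and when. We know of no earlier transfer rule for a dynamic experimentation game with a bounded loss ratio over all networks and equilibria.

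Our proof borrows from metric facility location, of which the planner's problem is an instance. Balancing the cost of opening a facility against accumulated connection costs goes back to Jain and Vazirani (2001), Meyerson (2001) and Mettu and Plaxton (2003). Letting a typical member of a cluster stand in for its center is used by Meyerson (2001) and Kaplan, Naori and Raz (2023), and our bound on redundant pioneers resembles the local search analysis of Arya et al.\ (2004). These algorithms are centrally run, as is the random seeding studied by Banerjee et al.\ (2014) and Akbarpour, Malladi and Saberi (2025). Here the balance has to arise in equilibrium. Bounding inefficiency by summing incentive constraints is a standard method (Vetta, 2002; Roughgarden, 2015). Our contribution is the royalty, and the two families of timing deviations that make this method work for it.

Section \ref{sec:model} sets up the game and the benchmark. Section \ref{sec:royalty} introduces the royalty and states the main theorem. Section \ref{sec:profit} turns to a monopolist, compares the royalty with direct referrals and discounts, and gives extensions. Section \ref{sec:conclusion} concludes. Proofs are collected in the appendix.

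\section{The Dynamic Adoption Game on an Arbitrary Network}
\label{sec:model}

There are $n$ consumers, linked by an undirected network $G$. Let $d_{ij}\in\{0,1,\dots,\infty\}$ be the distance between $i$ and $j$. Dates are $t=0,1,2,\dots$, and the common discount factor is $\delta\in(0,1)$. We set $\delta^\infty=0$.

The product costs nothing to make. Its quality $\theta$ is $H$ with probability $p\in(0,1)$ and $L$ otherwise. Each consumer is risk neutral and buys at most once. Valued at the date of purchase, the product is worth $A^H>0$ if $\theta=H$ and $A^L<0$ if $\theta=L$. Write $\bar A=pA^H+(1-p)A^L$.

\begin{assumption}[Word of mouth]
\label{as:wom}
A consumer who buys at date $t$ learns $\theta$. Anyone who learns $\theta$ at date $t$, by buying or by hearing, reveals it to all her friends at the start of date $t+1$. This happens in both states. Consumers observe nothing else about $\theta$ or about the actions of others.
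\end{assumption}

A consumer who buys before hearing is a \emph{pioneer}. One who hears before buying is a \emph{follower}. Each follower is attributed to one of the friends who told her first, with ties broken by any fixed or random priority order. Tracing attributions backward leads to a pioneer. The \emph{chain} of a pioneer consists of herself and all followers who are traced back to her.

\begin{assumption}[Referral records]
\label{as:records}
Payments can depend on whether a buyer is a pioneer or a follower, on who told her, and on the chain to which she belongs.
\end{assumption}

The network is drawn from an arbitrary distribution. Before date 0, each consumer receives a private signal from a finite set. The joint distribution of $G$ and the signals is arbitrary, but independent of $\theta$. Consumers may thus know the whole network, only their own degrees, or nothing, and they may have correlation devices.

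A consumer's \emph{plan} $\tau_i\in\{0,1,\dots,\infty\}$ is the date at which she buys if she has not heard by then. Plans may depend on signals and on private randomization. News travels at the same speed in both states, so a consumer who has not heard keeps the prior $p$.

\begin{remark}
\label{rem:times}
Given $G$ and the plans, put
\[
T_j=\min_i\,(\tau_i+d_{ij}),\qquad I_j=\min_{i\ne j}\,(\tau_i+d_{ij}).
\]
Consumer $j$ learns $\theta$ at date $T_j$, and she is a pioneer if and only if $\tau_j<I_j$. If she belongs to the chain of $i$, then $T_j=\tau_i+d_{ij}$. For all $i$ and $j$, $T_j\le T_i+d_{ij}$.
\end{remark}

We measure surplus in units of $pA^H$, the expected surplus of a consumer who is told the quality at date 0. Define
\[
c=1-\frac{\bar A}{pA^H}>0,\qquad g(t)=1-\delta^t .
\]
Here $c$ is the cost of buying without information and $g(t)$ is the cost of waiting $t$ periods. Note that $g(s+t)\le g(s)+g(t)$ and $g(t)\le(1-\delta)t$.

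\begin{definition}[Loss]
The loss of an outcome is $n$ minus total surplus, averaged over $\theta$. If followers buy at once on good news and never on bad news, it equals
\begin{equation}
\label{eq:loss}
\sum_j g(T_j)+c\sum_{i\ \mathrm{pioneer}}\delta^{\tau_i}.
\end{equation}
We write $\mathcal L$ for the expected loss.
\end{definition}

Any other behavior by followers can only raise the loss. Our benchmark is a planner who observes $G$ and chooses all the plans.

\begin{proposition}[First best]
\label{pr:firstbest}
The smallest loss over all plans is
\[
\mathcal L^*(G)=\min_{S\subseteq\{1,\dots,n\}}\Big\{c|S|+\sum_j g\big(d(j,S)\big)\Big\},
\]
where $d(j,S)=\min_{i\in S}d_{ij}$ and $d(j,\emptyset)=\infty$.
\end{proposition}

Losses are the demanding way to compare outcomes. If $c\le1/2$, a society in which everyone ignores her friends already gets half of the first-best surplus.

\section{Pioneer Royalties}
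\label{sec:royalty}

\subsection{Payoffs and Equilibrium}

\begin{definition}[Pioneer royalty]
Pioneers pay nothing. A follower who buys at date $t$ pays $(1-\delta^t)A^H$ to the pioneer of her chain.
\end{definition}

A follower with good news who buys at date $t$ gets the present value $\delta^{2t}A^H$. This is positive and strictly decreasing, so she buys at once. A follower with bad news never buys. Only the plans remain to be chosen, and Table \ref{tab:payoffs} gives the resulting payoffs.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|}
\hline
Consumer $i$ is & Expected payoff, in units of $pA^H$\\ \hline
a pioneer & $(1-c)\delta^{\tau_i}+\sum_{j\in\mathrm{chain}(i),\,j\ne i}\delta^{T_j}g(T_j)$\\ \hline
a follower & $\delta^{T_i}-\delta^{T_i}g(T_i)=\delta^{2T_i}$\\ \hline
never informed & $0$\\ \hline
\end{tabular}
\caption{Payoffs under the Pioneer Royalty}
\label{tab:payoffs}
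\end{table}

By an \emph{equilibrium} we mean a Bayes--Nash equilibrium in plans. Any perfect Bayesian equilibrium of the dynamic game induces one.\footnote{Equilibria exist. The set $\{0,1,\dots,\infty\}$ is compact, and discounting makes payoffs continuous in the plans. A game with finitely many players, compact metric action sets and continuous payoffs has a mixed equilibrium (Glicksberg, 1952). Apply this with one player for each consumer and signal.}

\subsection{Efficiency of Equilibria}

\begin{theorem}[Bounded loss ratio]
\label{th:main}
Let Assumptions \ref{as:wom} and \ref{as:records} hold. For every $n$, $\delta$ and $c$, every distribution over undirected networks, and every signal structure, every equilibrium under the pioneer royalty satisfies
\[
\mathcal L\le 9\,\E\,\mathcal L^*(G).
\]
\end{theorem}

The planner on the right-hand side sees the realized network, even when no consumer does.

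For intuition, take a close-knit group of $m$ consumers who have not heard by date $t$. The group has lost $mg(t)$ by waiting, and a member who buys now collects royalties of about that size. Pioneering therefore becomes attractive roughly when the group's delay has cost as much as one trial. This happens early in large groups and late in small ones, without anyone having to measure $m$.

A well-placed consumer might hope to hold out for a higher royalty. But links run both ways, so anyone she can reach quickly can also reach her audience through her. The members of a large audience are thus her competitors.

Nor can there be far too many trials. A pioneer covers her cost partly from royalties, which in total are no larger than the loss from delay. The rest must come from the waiting that she avoids herself, which is small if another pioneer is nearby.

\begin{corollary}[Uniform efficiency on connected networks]
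\label{cor:uniform}
If $G$ is always connected, every equilibrium under the pioneer royalty satisfies
\[
\frac{\mathcal L}{n}\le 9\Big(\frac cn+3\sqrt{c(1-\delta)}\Big).
\]
With no payments, if $1-\delta<c<1$, the complete network on any $n\ge2$ consumers has an equilibrium with $\mathcal L/n=c$.
\end{corollary}

A loss of $c$ per consumer is what society would bear with no network at all. The royalty reduces it to nearly zero on every large connected network once communication is fast.

We do not claim that nine is the best constant. The next result limits the room for improvement.

\begin{proposition}[Lower bounds on the constant]
\label{pr:constant}
Consider star networks with $n\to\infty$.
\begin{itemize}
\item[(i)] If $c=1-\delta^4$, the pioneer royalty has equilibria whose loss ratio is at least $1+\delta+\delta^2+\delta^3-o(1)$.
\item[(ii)] If $c\ge2g(2)$ and the center is a uniformly random consumer whose identity nobody knows at date 0, then every policy has loss ratio at least $1+\delta-o(1)$.
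\end{itemize}
\end{proposition}

So the constant for the royalty lies between 4 and 9, and no rule has a constant below 2.

\section{Profit Maximization}
\label{sec:profit}

\subsection{Royalties Run by a Monopolist}

Now let a monopolist commit to the policy. She evaluates profit with probability $q\in\{p,1\}$ on $\theta=H$. The case $q=p$ is an uninformed seller. The case $q=1$ is a high-quality seller whose policy reveals nothing about $\theta$, as in the pooling equilibria of Leduc, Jackson and Johari (2017).

Put $c_q=1-\bar A/(qA^H)$, and call $n-\text{profit}/(qA^H)$ the seller's \emph{shortfall}. Suppose she could see $G$, dictate the plans, and charge full values, namely $\bar A$ to pioneers and $A^H$ to followers. By Proposition \ref{pr:firstbest}, her smallest shortfall would be $\mathcal L^*_q(G)$, defined as $\mathcal L^*(G)$ with $c_q$ in place of $c$.

\begin{corollary}[Profit guarantee]
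\label{cor:profit}
Fix $\varepsilon\in(0,1]$. Charge pioneers $(1-\varepsilon p/q)\bar A$. Charge a follower who buys at date $t$ the price $(1-\varepsilon\delta^t)A^H$, and pass $\varepsilon(1-\delta^t)A^H$ of it to her pioneer. In the setting of Theorem \ref{th:main}, the expected shortfall in every equilibrium is at most $9\,\E\,\mathcal L^*_q(G)+\varepsilon n$.
\end{corollary}

\subsection{Comparing Royalties with Direct Referrals and Discounts}

The royalty pays a pioneer for purchases by people she has never met. We now ask whether paying only for friends' purchases could do as well.

\begin{definition}[Direct-referral policy]
\label{def:direct}
A direct-referral policy posts the same prices and rewards to everyone. A pioneer who buys at date $t$ pays $P_0(t)$ and receives $R_0(t,k)$. A follower who buys at date $t$ pays $P_1(t)$ and receives $R_1(t,k)$. Here $k$ is the number of her friends who first hear at date $t+1$ and buy then, and rewards are valued at date $t$. We require that
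\begin{itemize}
\item[(i)] both rewards are zero at $k=0$ and nondecreasing in $k$;
\item[(ii)] $0\le P_1(t)\le A^H$, and $\delta^t(A^H-P_1(t))$ is nonincreasing in $t$.
\end{itemize}
\end{definition}

A follower who postpones her purchase has $k=0$, so by (ii) it is optimal for followers to buy at once on good news. We take them to do so. As in Leduc, Jackson and Johari (2017), a purchase counts for every friend who bought just before it. Their policies $(P_0,P_1,\eta)$ with $P_1\le A^H$ correspond to a constant $P_1$ and $R_0(t,k)=\eta k$. The price $P_0$ may be available at date 0 only, or at all dates.

In the next two results $p$, $A^H$ and $A^L$ are fixed, and $\delta\to1$ represents faster communication.

\begin{theorem}[Direct referrals have an unbounded loss ratio]
\label{th:direct}
There are $\kappa>0$ and $\delta_0<1$, depending only on $c$, with the following property. For every $\delta>\delta_0$ and every direct-referral policy, there are a commonly known connected network $G$ with all degrees at most three and a pure Nash equilibrium in plans such that
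\[
\mathcal L\ge\frac{\kappa\,(1-\delta)^{-1/3}}{\log\frac1{1-\delta}}\;\mathcal L^*(G).
\]
\end{theorem}

Direct rewards tell a consumer how long to tolerate waiting, and thereby set a spacing between pioneers. They do not respond to how many people live between one pioneer and the next. A short spacing wastes trials on some networks, and a long one keeps a large population waiting on others. Since consumers' equilibrium payoffs are nonnegative, the bound also applies to the shortfall of an uninformed seller.

Two other features of the royalty are that pioneering stays open after the launch and that followers cannot claim a pioneer's terms. Both matter.

\begin{proposition}[Launch programs and price paths]
\label{pr:launch}
For $\delta$ close enough to one, each of the following holds for some distribution over networks, when consumers and the seller know only that distribution.
\begin{itemize}
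\item[(i)] Under any policy, any outcome in which all pioneers buy at date 0 has $\mathcal L\ge\frac14(1-\delta)^{-1/2}\,\E\,\mathcal L^*(G)$.
\item[(ii)] Suppose a seller with $q=1$ uses no referral records, and at date 0 gives each consumer a personal, possibly random, path of prices. In every equilibrium her expected shortfall is at least $\frac14(1-\delta)^{-1/2}\,\E\,\mathcal L^*_1(G)$.
\end{itemize}
\end{proposition}

In (i), experimentation cannot be directed to the groups that the launch missed. In (ii), a late discount would reach those groups, but informed consumers could wait for it too.

\subsection{Model Extensions}

\subsubsection{Slow and Unreliable Links}

Give each link a transmission lag in $\{1,2,\dots,\infty\}$, the same in both directions and drawn together with $G$. Let $d_{ij}$ be the shortest total lag between $i$ and $j$. Remark \ref{rem:times} still holds. Beyond that remark, the proof of Theorem \ref{th:main} uses only that $d$ is symmetric, satisfies the triangle inequality, and takes values in $\{1,2,\dots,\infty\}$ between distinct consumers. The theorem therefore holds unchanged, against a planner who knows the realized lags.

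\subsubsection{Private Costs of Experimentation}

Let the harm from a bad product differ across consumers, so that $i$ has a cost $c_i\in[\underline c,\bar c]$, with $\underline c>0$, which is part of her signal. Step 1 of the proof of Theorem \ref{th:main} holds with $\bar c$ in place of $c$. In Step 3 each consumer computes her postponement from her own $c_i$. The expected loss is then at most nine times the first-best loss for the common cost $\bar c$, and hence at most $9\bar c/\underline c$ times the true first-best loss. The royalty itself does not change.

\section{Conclusion}
\label{sec:conclusion}

When news can travel far, a referral payment must reflect how many people are waiting for it and how long they have waited. The pioneer royalty does both. On undirected networks it keeps the loss in every equilibrium within a constant factor of the first best, without outside funds or prior knowledge of the network. Posted rewards for direct referrals, in the class of Definition \ref{def:direct}, cannot do so.

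The guarantee relies on truthful communication, on verifiable chains, and on bad news traveling as fast as good news. If only good news spread, silence would make consumers pessimistic, and our argument would not apply. We also leave open the exact constant, and whether paying for a fixed number of levels greater than one can give a bounded ratio.

\section{Appendix}

\subsection{Proofs}

\begin{proof}[Proof of Remark \ref{rem:times}]
Consumer $i$ learns $\theta$ by date $\tau_i$, so $j\ne i$ is told by date $\tau_i+d_{ij}$. Hence $j$ learns by date $T_j$, and she is not a pioneer if $\tau_j\ge I_j$. Learning dates rise by one at each link of a chain. So a member $j$ of the chain of $i$ learns no earlier than $\tau_i+d_{ij}\ge T_j$, and equality holds throughout. In particular a follower learns no earlier than $I_j$, so $j$ is a pioneer if $\tau_j<I_j$. The last claim follows from the triangle inequality.
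\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:firstbest}]
Letting exactly the members of $S$ pioneer at date 0 gives the expression in braces. Conversely, by Remark \ref{rem:times}, surplus under any plans is at most
\[
\sum_{i\ \mathrm{pioneer}}\delta^{\tau_i}\Big[\sum_{j\in\mathrm{chain}(i)}\delta^{d_{ij}}-c\Big].
\]
Let $S$ be the set of pioneers whose bracket is positive. Chains are disjoint, so the sum is at most $\sum_j\delta^{d(j,S)}-c|S|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix an equilibrium. Put $y_j=g(T_j)$ and
\[
D=\E\sum_jy_j,\qquad X=c\,\E\sum_{i\ \mathrm{pioneer}}\delta^{\tau_i},
\]
so that $\mathcal L=D+X$ by \eqref{eq:loss}.

For each $G$ fix a minimizer $S^*$ in Proposition \ref{pr:firstbest}, and let $e_j=g(d(j,S^*))$. Put
\[
F=c\,\E|S^*|,\qquad C=\E\sum_je_j,
\]
so that $\E\,\mathcal L^*(G)=F+C$. Assign each consumer at finite distance from $S^*$ to a nearest member of $S^*$. This gives $|S^*|$ \emph{clusters}, each with its \emph{center} in $S^*$. Unassigned consumers have $e_j=1$.

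\medskip
\emph{Step 1: Nobody gains by buying earlier.} We show that
\begin{equation}
\label{eq:early}
\E\sum_jy_j\sum_i\big(y_j-g(d_{ij})\big)^+\le2cD,
\end{equation}
where the inner sum includes $i=j$.

Fix a date $s$ and let $i$ replace her plan by $\min\{\tau_i,s\}$. If $T_i\le s$, then $\tau_i\le s$ or $I_i\le s$, and the outcome does not change. If $T_i>s$, she becomes a pioneer at date $s$. Consider any $j\ne i$ with $T_j>s+d_{ij}$, an inequality that itself implies $T_i>s$. Every $k\ne i$ has $\tau_k+d_{kj}>s+d_{ij}$. By Remark \ref{rem:times}, after the deviation $j$ hears at date $s+d_{ij}$ and belongs to the chain of $i$. So on the event $T_i>s$ the deviation pays at least
\[
(1-c)\delta^s+\sum_{j\ne i}\delta^{s+d_{ij}}g(s+d_{ij})\one\{T_j>s+d_{ij}\}.
\]

The equilibrium payoffs of the consumers with $T_i>s$ add up to at most $\sum_j\delta^{T_j}\one\{T_j>s\}$, because every royalty they receive is paid by one of them. Adding the $n$ incentive constraints gives
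\begin{multline}
\label{eq:dates}
\E\sum_j\Big[(\delta^s-\delta^{T_j})\one\{T_j>s\}
+\sum_{i\ne j}\delta^{s+d_{ij}}g(s+d_{ij})\one\{T_j>s+d_{ij}\}\Big]\\
\le c\,\delta^s\,\E\sum_j\one\{T_j>s\}.
\end{multline}

Multiply \eqref{eq:dates} by $1-\delta$ and sum over $s\ge0$. All terms are nonnegative. Write $\Delta_t=g(t+1)-g(t)=(1-\delta)\delta^t$. The right-hand side becomes $cD$. The first term in the bracket becomes
\[
(1-\delta)\sum_{s<T_j}\big(y_j-g(s)\big)\ge\sum_{s<T_j}\Delta_s\big(y_j-g(s)\big)\ge\int_0^{y_j}(y_j-x)\,dx=\tfrac12y_j^2 .
\]
The term for $i\ne j$, with $d=d_{ij}\ge1$, vanishes if $d\ge T_j$. Otherwise it becomes
\begin{align*}
\sum_{d\le t<T_j}g(t)\Delta_t
&=\tfrac12\Big(y_j^2-g(d)^2-\sum_{d\le t<T_j}\Delta_t^2\Big)\\
&\ge\tfrac12\big(y_j-g(d)\big)\big(y_j+g(d)-(1-\delta)\big)
\ge\tfrac12y_j\big(y_j-g(d)\big),
\end{align*}
since $\Delta_t\le1-\delta\le g(d)$. This proves \eqref{eq:early}.

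\medskip
\emph{Step 2: The loss from delay.} For $j$ in a cluster $Z$, let $m_j=|Z|$ and
\[
a_j=\frac1{m_j}\sum_{i\in Z}g(d_{ij}),\qquad z_j=(y_j-a_j)^+ .
\]
Since $G$ is undirected, $g(d_{ij})\le e_i+e_j$ for $i,j\in Z$. Hence $\sum_{j\in Z}a_j\le2\sum_{j\in Z}e_j$. Unassigned consumers have $y_j\le e_j$. With the remaining sums over $j$ taken over assigned consumers, it follows that $D\le2C+\E\sum_jz_j$.

Now $\sum_i(y_j-g(d_{ij}))^+\ge m_jz_j$ and $y_j\ge z_j$, so \eqref{eq:early} gives $\E\sum_jm_jz_j^2\le2cD$. Also $\sum_j1/m_j=|S^*|$. By the Cauchy--Schwarz inequality,
\[
\E\sum_jz_j\le\Big(\E\sum_jm_jz_j^2\Big)^{1/2}\Big(\E\sum_j\frac1{m_j}\Big)^{1/2}\le\sqrt{2DF}\le\frac D5+\frac{5F}2 .
\]
Since $D\le n$ is finite, we can rearrange to get
\begin{equation}
\label{eq:D}
D\le\tfrac52C+\tfrac{25}8F .
\end{equation}

\medskip
\emph{Step 3: Nobody gains by buying later.} Let $W$ be the largest element of $\{0,1,\dots,\infty\}$ with $g(W)\le c$. Let $i$ replace her plan by $\tau_i+W$. If she was not a pioneer, the outcome does not change. If she was, put $w_i=I_i-\tau_i$. There are two cases.
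\begin{itemize}
\item If $w_i\le W$, then $g(w_i)\le c$. She is no longer a pioneer, and her payoff is
\[
\delta^{2I_i}=\delta^{\tau_i}\big(1-g(\tau_i+2w_i)\big)\ge\delta^{\tau_i}\big(1-g(\tau_i)-2g(w_i)\big).
\]
\item If $w_i>W$, then $c<g(w_i)\le1$. She pioneers at date $\tau_i+W$, and her payoff is at least
\[
\delta^{\tau_i+W}(1-c)\ge\delta^{\tau_i}(1-c)^2\ge\delta^{\tau_i}(1-2c).
\]
\end{itemize}
In both cases the deviation pays at least $\delta^{\tau_i}-y_i-2\min\{g(w_i),c\}$. Her equilibrium payoff is $(1-c)\delta^{\tau_i}$ plus her royalties, and total royalties are at most the sum of $y_j$ over followers. Adding the $n$ incentive constraints gives
\begin{equation}
\label{eq:late}
X\le D+2\,\E\sum_{i\ \mathrm{pioneer}}\min\{g(w_i),c\}.
\end{equation}

\medskip
\emph{Step 4: The loss from experimentation.} Take a cluster with center $o$ that contains a pioneer. Among its pioneers, let $k$ minimize $\tau_k+d_{ko}$. Any other pioneer $i$ in the cluster has
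\[
I_i\le\tau_k+d_{ko}+d_{oi}\le\tau_i+2d_{io},
\]
so $g(w_i)\le2e_i$. The term of $k$ in the sum in \eqref{eq:late} is at most $c$. The term of an unassigned pioneer is at most $1=e_i$. Hence $X\le D+2F+4C$. Together with \eqref{eq:D},
\[
\mathcal L\le2D+2F+4C\le9C+\tfrac{33}4F\le9\,\E\,\mathcal L^*(G).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:uniform}]
Let $k=\lfloor\sqrt{c/(1-\delta)}\rfloor$, and let $S$ be a maximal set whose pairwise distances exceed $2k$. Everyone is within distance $2k$ of $S$. The balls of radius $k$ around members of $S$ are disjoint, and by connectedness each has at least $\min\{k+1,n\}$ members. So $|S|\le1+n/(k+1)$ and
\[
\frac{\mathcal L^*(G)}n\le\frac cn+\frac c{k+1}+2k(1-\delta)\le\frac cn+3\sqrt{c(1-\delta)}.
\]
Theorem \ref{th:main} gives the first claim.

For the second, let each consumer who has not heard buy with probability $x$ at each date, and put $\alpha=1-(1-x)^{n-1}$. The plan $\infty$ yields $V=\delta\alpha/(1-\delta+\delta\alpha)$, which rises continuously from $0$ to $\delta$ as $x$ goes from 0 to 1. Choose $x$ so that $V=1-c$. Buying and waiting are then equally good at every date. So this is an equilibrium, and each consumer gets $1-c$.
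\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:constant}]
On a star, $\mathcal L^*(G)\le c+n(1-\delta)$.

\emph{Part (i):} Let the star be commonly known, with $n\ge3$. Let every leaf plan date 0 and let the center plan $\infty$. A leaf gets at least $1-c=\delta^4$. She would get $\delta^5$ by pioneering at date 1, and $\delta^4$ by following at date 2. The center gets $\delta^2$, against $\delta^4$ from pioneering. So this is an equilibrium, and its loss is at least $(n-1)(1-\delta^4)$.

\emph{Part (ii):} The set of date-0 buyers is independent of the center's identity. Condition on this set, and let its size be $xn$. Each member loses $c$. With probability $1-x$ the center is not a member. Then no leaf hears before date 2, so each leaf outside the set loses at least $\min\{g(2),g(1)+\delta c\}=g(2)$. The conditional expected loss is thus at least
\[
n\big(cx+(1-x)^2g(2)\big)-1\ge ng(2)-1 .\qedhere
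\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:profit}]
A follower with good news who buys at date $t$ gets $\varepsilon\delta^{2t}A^H$, so she buys at once. A follower with bad news never buys. A pioneer's expected surplus from her own purchase is $\varepsilon p\bar A/q=\varepsilon pA^H(1-c_q)$. After division by $\varepsilon pA^H$, payoffs are therefore those of Table \ref{tab:payoffs} with $c_q$ in place of $c$. Profit divided by $qA^H$ equals
\[
(1-\varepsilon p/q)(1-c_q)\sum_{i\ \mathrm{pioneer}}\delta^{\tau_i}+(1-\varepsilon)\sum_{j\ \mathrm{follower}}\delta^{T_j}.
\]
Since $(p/q)(1-c_q)\le1$, the shortfall is at most $\varepsilon n$ plus the value of \eqref{eq:loss} at $c_q$. Now apply Theorem \ref{th:main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:direct}]
Put $h=1-\delta$ and $\ell=\lceil\log_2(1/h)\rceil$, and take $h$ small. Let $\mathcal T$ be the complete binary tree of depth $\ell$. It has at least $1/h$ vertices, so a single pioneer at its root gives a loss per consumer of at most $(c+\ell)h$. All networks below are connected and have degrees at most three. Define
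\begin{align*}
u_k(t)&=\delta^t\big(\bar A-P_0(t)+pR_0(t,k)\big), & f(t)&=p\,\delta^t\big(A^H-P_1(t)\big),\\
\bar u(t)&=\max_{0\le s\le t}u_3(s), & B(t)&=\max\{\bar u(t-2),\,u_0(t-1)\},
\end{align*}
where $\bar u(-1)=-\infty$ and $B$ is defined for $t\ge1$. A pioneer at date $t$ with $k$ referrals gets $u_k(t)\le u_3(t)$. A follower at date $t$ gets at least $f(t)$. The function $f$ is nonincreasing and tends to zero.

Fix the plans of everyone but $i$, and suppose $I_i=t<\infty$. Call $i$ \emph{surrounded} if, should she never pioneer, all her friends learn $\theta$ at date $t-1$. We use two facts.
\begin{itemize}
\item[(a)] Pioneering gives $i$ at most $\bar u(t-1)\le B(t+1)$.
\item[(b)] If $i$ is surrounded, she has no referrals when she buys at date $t-1$ or later. So pioneering gives her at most $B(t)$, and following gives her exactly $f(t)$.
\end{itemize}
Let $t^*$ be the first date $t\ge1$ with $f(t)<B(t)$.

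\medskip
\emph{Case 1: There is no such date.} Then $u_3(s)\le f(t)$ for all $t\ge s+2$, so $u_3(s)\le0$ for all $s$. On $\mathcal T$ it is an equilibrium for nobody to pioneer. The loss per consumer is 1, so the ratio is at least $1/((c+\ell)h)$.

\medskip
\emph{Case 2: $B(t^*)=u_0(t^*-1)$.} On $\mathcal T$, let everyone plan date $t^*-1$. Each consumer is surrounded, with $I_i=t^*$, and gets $B(t^*)>f(t^*)$. By (b) this is an equilibrium. A pioneer at any date $t$ contributes $1-(1-c)\delta^t\ge\min\{c,1\}$ to the loss. So the ratio is at least $\min\{c,1\}/((c+\ell)h)$.

\medskip
\emph{Case 3: $B(t^*)=u_3(s)$ for some $s\le t^*-2$.} Put $r=t^*-s\ge2$. Take a connected 3-regular graph $\Gamma$ and replace each edge by a path of length $r$. Let the original vertices plan date $s$, and let all others plan $\infty$.

Each original vertex is surrounded, with $I_i=t^*$, and gets $u_3(s)=B(t^*)>f(t^*)$. By (b) her plan is optimal. Any other consumer who hears at a date $t\le t^*-2$ is also playing optimally. Indeed, by (a) and the choice of $t^*$, pioneering gives her at most
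\begin{equation}
\label{eq:wait}
B(t+1)\le f(t+1)\le f(t).
\end{equation}
If $r\ge3$ this covers all the others, as $\lfloor r/2\rfloor\le r-2$. If $r=2$, they are surrounded with $I_i=t^*-1$, and $B(t^*-1)\le f(t^*-1)$. So the plans form an equilibrium. We now choose the network according to the size of $r$.

Suppose $r\le h^{-1/3}$. Take the tree of depth $\ell$ in which the root has three children and every other internal vertex has two, and join its leaves in a cycle. This is a 3-regular graph $\Gamma$ with $N\ge1/h$ vertices. After subdivision there are at most $2rN$ consumers, all within distance $(\ell+1)r$ of the root. Hence
\[
\mathcal L^*(G)\le Nh\big(c+2(\ell+1)r^2\big),\qquad \mathcal L\ge N\min\{c,1\}.
\]
The ratio is at least $\min\{c,1\}\,h^{-1/3}/(c+2\ell+2)$.

Suppose $r>h^{-1/3}$. Let $\Gamma$ be the complete graph on four vertices. After subdivision, link each non-original vertex to the root of its own copy of $\mathcal T$, whose members plan $\infty$. The original vertices are still surrounded with $I_i=t^*$. Everyone else hears by date $s+r/2+\ell+1$, which is at most $t^*-2$ for small $h$. By \eqref{eq:wait} the plans still form an equilibrium. For small $h$, at least a third of the consumers are at distance $r/4$ or more from every pioneer. So
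\[
\mathcal L/n\ge\tfrac13\,g\big(h^{-1/3}/4\big)=\big(\tfrac1{12}-o(1)\big)h^{2/3}.
\]
Making every tree root a pioneer at date 0 shows that $\mathcal L^*(G)/n\le(c+\ell)h$.

In every case the ratio is at least a positive multiple of $h^{-1/3}/\ell$, where the multiple and the required bound on $h$ depend only on $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:launch}]
In part (ii), read $c$ as $c_1$. Let $m=\lceil c/\sqrt{1-\delta}\,\rceil$ and $M=\lceil m^2/c\rceil$. Split $n=M+m$ consumers uniformly at random into two disjoint cliques of sizes $M$ and $m$. With one pioneer in each clique, the benchmark loss is at most $2c+n(1-\delta)$, which tends to $3c$ as $\delta\to1$. It therefore suffices to show that expected surplus in (i), and expected profit divided by $A^H$ in (ii), is at most $M$.

\emph{Part (i):} Let $x$ be the expected fraction of consumers who buy at date 0. These purchases are independent of $G$. The large clique generates expected surplus at most $M(1-cx)$. The small clique contains a pioneer with probability at most $mx$, so it generates at most $m^2x\le Mcx$. The total is at most $M$.

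\emph{Part (ii):} In equilibrium nobody buys before hearing at a price above $\bar A$. So we may replace any plan to do so by $\infty$ without changing the outcome. Plans are independent of $G$. Let $x=\frac1n\sum_i\E\,\delta^{\tau_i}$.

Take $i$ in the large clique. If she pioneers, she pays a present value of at most $\delta^{\tau_i}\bar A\le A^H(1-c\,\delta^{\tau_i})$. If she hears good news by date $\tau_i$, she can still buy at $\tau_i$. Her surplus is then at least $\delta^{\tau_i}(A^H-\bar A)=A^Hc\,\delta^{\tau_i}$, so the same bound on her payment holds. The large clique thus yields at most $A^HM(1-cx)$ in expectation.

In the small clique nobody buys before the earliest plan of its members, and nobody pays more than $A^H$. So it yields at most $mA^H$ times the sum of $\delta^{\tau_i}$ over its members. The expectation of this bound is $A^Hm^2x\le A^HMcx$. The total is at most $A^HM$.
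\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Akbarpour, M., S. Malladi and A. Saberi (2025). Just a few seeds more: The value of network data for diffusion. \emph{American Economic Review} 115.

Arya, V., N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit (2004). Local search heuristics for $k$-median and facility location problems. \emph{SIAM Journal on Computing} 33.

Banerjee, S., A. Gopalan, A. K. Das and S. Shakkottai (2014). Epidemic spreading with external agents. \emph{IEEE Transactions on Information Theory} 60.

Board, S. and M. Meyer-ter-Vehn (2024). Experimentation in networks. \emph{American Economic Review} 114.

Bramoull\'e, Y. and R. Kranton (2007). Public goods in networks. \emph{Journal of Economic Theory} 135.

Carroni, E., P. Pin and S. Righi (2020). Bring a friend! Privately or publicly? \emph{Management Science} 66.

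Chamley, C. and D. Gale (1994). Information revelation and strategic delay in a model of investment. \emph{Econometrica} 62.

Emek, Y., R. Karidi, M. Tennenholtz and A. Zohar (2011). Mechanisms for multi-level marketing. \emph{ACM Conference on Electronic Commerce}.

Frick, M. and Y. Ishii (2024). Innovation adoption by forward-looking social learners. \emph{Theoretical Economics} 19.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society} 3.

Jain, K. and V. V. Vazirani (2001). Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{Journal of the ACM} 48.

Kaplan, H., D. Naori and D. Raz (2023). Almost tight bounds for online facility location in the random-order model. \emph{ACM--SIAM Symposium on Discrete Algorithms}.

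Kleinberg, J. and P. Raghavan (2005). Query incentive networks. \emph{IEEE Symposium on Foundations of Computer Science}.

Leduc, M. V., M. O. Jackson and R. Johari (2017). Pricing and referrals in diffusion on networks. \emph{Games and Economic Behavior} 104, 568--594.

Lobel, I., E. Sadler and L. R. Varshney (2017). Customer referral incentives and social media. \emph{Management Science} 63.

Mettu, R. R. and C. G. Plaxton (2003). The online median problem. \emph{SIAM Journal on Computing} 32.

Meyerson, A. (2001). Online facility location. \emph{IEEE Symposium on Foundations of Computer Science}.

Neoh, T. Y., D. Choo, M. Dutz, Y. Pan, A. Blum, \'E. Tardos and M. Tambe (2026). Mechanism design for public health referrals. arXiv:2611.39118.

Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \emph{Journal of the ACM} 62.

Vetta, A. (2002). Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. \emph{IEEE Symposium on Foundations of Computer Science}.
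\endgroup

\end{document}
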